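# A Staircase Bound for Identifiability from Stationary Covariance in Linear SDEs with Reciprocal Interactions

Claude

*Autonomous unpublished manuscript*

## Abstract

The drift matrix of a linear stochastic differential equation (SDE) can be recovered from its stationary covariance when the drift graph has no directed 2-cycle. For graphs with 2-cycles, the known sufficient conditions use small motifs, the known necessary condition counts parameters, and a wide gap separates them. We introduce the staircase number $s(H)$ of a directed graph and show that it determines, to within one node, how large an identifiable system containing $H$ must be. The same number decides generic identifiability of every $d$-node graph with $s\neq d$, for almost every diffusion matrix. For graphs whose 2-cycles lie in reciprocal modules, the criterion is exact for every diagonal diffusion matrix. The proofs rest on an exact combinatorial formula for the rank of the Lyapunov system at a generic nonsymmetric matrix.

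## 1 Introduction

Many dynamical systems are measured only once, after they have reached equilibrium. Graphical continuous Lyapunov models treat such measurements as draws from the stationary law of a linear SDE whose drift matrix holds the direct causal effects (Fitch, 2019; Varando and Hansen, 2020). A basic question is which drift graphs allow these effects to be recovered from the stationary covariance.

Dettling et al. (2023) proved that recovery always succeeds in the absence of directed 2-cycles. Garcez Vicente and Salehkaleybar (2026) showed that it succeeds generically when the 2-cycles are vertex-disjoint and each has a private witness, a node outside all 2-cycles that is adjacent to exactly one of its endpoints. They also showed that each of their non-identifiable three-node motifs can be repaired by adding one node.

These results raise two questions. Which arrangements of 2-cycles are compatible with identifiability at all? How many nodes does it take to repair an arbitrary motif? Parameter counting answers neither. For $r$ mutually reciprocal nodes it allows a system of about $\sqrt2\,r$ nodes, whereas we show that exactly $2r-1$ are needed.

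We answer both questions up to one node by comparing a graph, region by region, with the complete acyclic graph. Our contributions are:

- We prove a lower bound on the dimension of the set of indistinguishable drift matrices, valid for every graph and diffusion matrix. The same expression, shifted by one node, is an upper bound for almost every diffusion matrix (Theorem 1).
- We show that a motif $H$ occurs in no identifiable graph with fewer than $s(H)$ nodes, and that any number greater than $s(H)$ suffices. This holds for every diffusion matrix, including diagonal ones (Theorem 2).
- We show that the lower bound is exact, for diagonal diffusion, on a class of graphs in which no 2-cycle has a witness (Theorem 3).
- We derive these results from an exact rank formula (Theorem 4).

For general graphs, the case of exactly $s(H)$ nodes remains open (Section 6).

## 2 Related Work

**Identifiability in Lyapunov models.** Dettling et al. (2023) showed that, for diagonal diffusion, a generically identifiable graph has at most as many edges as its covariance has structurally nonzero entries on or above the diagonal. Their computations on at most five nodes show that this is not sufficient. The sufficient conditions of Garcez Vicente and Salehkaleybar (2026) are the closest work to ours. Other papers add information, such as higher cumulants (Recke and Hansen, 2026) or interventions (Salehkaleybar, 2026), or treat nonlinear drifts without 2-cycles (Schwank and Drton, 2026). We use only one covariance matrix and place no restriction on the 2-cycles.

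**Generic rank problems.** The matroid in Theorem 4 is the bipartite part of the symmetric tensor matroid, whose duality with rigidity is studied by Brakensiek et al. (2024). We know of no earlier formula for its rank. Three ideas in our proof have precedents. Generic changes of basis that lead to Ferrers shapes come from bipartite algebraic shifting (Babson and Novik, 2006; Kalai et al., 2016). Studying generic flags through a generic element of an intersection follows Belkale (2006). Differentiating a kernel element at a point of constant rank is a standard device in global rigidity (Connelly, 2005; Gortler et al., 2010).

## 3 Preliminaries

### 3.1 Linear SDEs and Drift Graphs

Consider $dX=MX\,dt+C^{1/2}dW$ in $\mathbb R^d$, where $M$ is stable and the diffusion matrix $C\succ0$ is known. The stationary covariance solves
$$M\Sigma+\Sigma M^\top+C=0. \tag{1}$$
Conversely, if (1) holds with $\Sigma,C\succ0$, then $M$ is stable by Lyapunov's theorem.

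Graphs $G=(V,E)$ are directed and contain all self-loops. The pair $(i,j)$ denotes the edge $i\to j$. A graph is *simple* if it has no 2-cycle. For any set $E$ of ordered pairs, $\mathbb R^E$ is the space of matrices with $m_{ji}=0$ whenever $(i,j)\notin E$. The model $\mathcal M_{G,C}$ consists of the solutions of (1) for stable $M\in\mathbb R^E$.

### 3.2 Problem Formulation

A property is *generic* if it holds outside a proper algebraic subset.

**Definition 1.** The graph $G$ is *generically identifiable for $C$* if a generic stable $M\in\mathbb R^E$ is the only such matrix with its stationary covariance.

**Rank criterion.** For a square matrix $S$, let
$$\mathcal K_E(S)=\{\Delta\in\mathbb R^E:\ \Delta S\text{ is skew-symmetric}\}.$$
The drift matrices with the same covariance $\Sigma$ as $M$ form the affine space $M+\mathcal K_E(\Sigma)$. Its generic dimension is
$$\nu(G,C)=\min_{\Sigma\in\mathcal M_{G,C}}\dim\mathcal K_E(\Sigma).$$

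**Lemma 1** (Dettling et al., 2023)**.** *The graph $G$ is generically identifiable for $C$ if and only if $\nu(G,C)=0$.*

Rescaling the variables shows that $\nu(G,C)$ is the same for all diagonal $C$.

**Proofs.** The main text gives sketches, and the Appendix gives complete proofs.

## 4 Generic Identifiability with Arbitrary 2-Cycles

### 4.1 The Staircase Number

A set $\Phi\subseteq V\times V$ is a *Ferrers set* if its out-neighborhoods $\{j:(i,j)\in\Phi\}$ are totally ordered by inclusion. Number the tails by decreasing out-degree and, separately, the heads by decreasing in-degree. Then $\Phi$ becomes a set of cells $(a,b)$ that is closed under decreasing either coordinate.

The complete acyclic graph on $n$ nodes is a Ferrers set whose cells form the staircase $a+b\le n+1$.

**Definition 2.** The *capacity* $\operatorname{cap}_n(\Phi)$ is the number of cells of $\Phi$ with $a+b\le n+1$. The *excess* of $E$ and the *staircase number* of $G=(V,E)$ are
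$$\operatorname{ex}_n(E)=\max_{\Phi\text{ Ferrers}}\big(|E\cap\Phi|-\operatorname{cap}_n(\Phi)\big),\qquad s(G)=\min\{n:\operatorname{ex}_n(E)=0\}.$$

The excess is nonnegative and nonincreasing in $n$. It does not change when $V$ is enlarged with $E$ fixed, because restricting a Ferrers set to $V\times V$ cannot increase its capacity.

**Theorem 1.** *Let $G=(V,E)$ have $d$ nodes.*

1. *For every $C\succ0$, $\ \nu(G,C)\ge\operatorname{ex}_d(E)$.*
2. *For generic $C\succ0$, $\ \nu(G,C)\le\operatorname{ex}_{d-1}(E)$.*

*Thus $G$ is generically identifiable for no $C$ if $s(G)>d$, and for almost every $C$ if $s(G)<d$.*

*Proof sketch.* The edges in a Ferrers set contribute rank at most its capacity, which gives the lower bound. Theorem 4 shows that this bound is attained when $\Sigma$ is replaced by a generic nonsymmetric matrix. A deformation argument shows that imposing symmetry costs at most one step of the staircase. ∎

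For example, take a 2-cycle with two nonadjacent common children, one of the failed extensions in Garcez Vicente and Salehkaleybar (2026). It has ten edges and ten covariance entries, so it passes the parameter count. The eight edges with tails in the 2-cycle form a Ferrers set of capacity $4+3=7$, so it is not identifiable.

### 4.2 Extensions of Arbitrary Motifs

A graph *contains* $H$ if it arises from $H$ by adding nodes and edges.

**Theorem 2.** *Let $H$ be a graph with at most $n$ nodes.*

1. *If $n<s(H)$, no $n$-node graph containing $H$ is generically identifiable for any $C\succ0$.*
2. *If $n>s(H)$, some $n$-node graph containing $H$ is generically identifiable for every $C\succ0$.*

*Proof sketch.* The first claim follows from Theorem 1. For the second, the edges of $H$ give independent columns of the linear system (1) at some $\Sigma$. Completing them to a basis yields a graph whose model contains $\Sigma$ for every $C$. ∎

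**Corollary 1.** *The smallest generically identifiable graph containing $r$ mutually reciprocal nodes has exactly $2r-1$ nodes.*

### 4.3 Reciprocal Modules

Call $G$ *modular* if $V$ has an ordered partition $V_1,\dots,V_m$, with no edge from a later part to an earlier one, in which each part either induces a simple graph or is a *module*. A module is a part whose nodes are parents of one another, children of all earlier nodes, and parents of all later nodes.

The forward edges between the remaining parts are arbitrary. This class includes the common-parent and common-child motifs, and none of its 2-cycles has a witness.

**Theorem 3.** *If $G$ is modular with $d$ nodes and $C\succ0$ is diagonal, then $\nu(G,C)=\operatorname{ex}_d(E)$. In particular, $G$ is generically identifiable if and only if $s(G)\le d$.*

*Proof sketch.* The kernel is described by one skew-symmetric matrix per module and one equation per missing forward edge. The coefficients are vectors that vary freely within the model, so Theorem 4 applies without loss. ∎

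**Remark 1.** For a single module of size $r$, these equations describe the infinitesimal motions of two rigid bodies in $\mathbb R^{r-1}$ joined by bars (White and Whiteley, 1987). The bars may share endpoints. Theorem 3 therefore also characterizes generic rigidity of such frameworks in every dimension.

## 5 An Exact Rank Formula

Let $\mathcal U$ and $\mathcal N$ be the spaces of upper triangular and strictly upper triangular $n\times n$ matrices.

**Theorem 4.** *Let $E\subseteq[n]^2$ be arbitrary. For generic $n\times n$ matrices $S,P,Q$,*
$$\dim\mathcal K_E(S)=\dim\big(P\,\mathbb R^EQ^{-1}\cap\mathcal N\big)=\operatorname{ex}_n(E),$$
$$\dim\big(P\,\mathbb R^EQ^{-1}\cap\mathcal U\big)=\operatorname{ex}_{n-1}(E).$$

*Proof sketch.* At a generic point the rank is locally constant. To first order, this forces the kernel and the cokernel into complementary diagonal blocks. To second order, it shows that a whole matrix algebra containing the kernel has support disjoint from that of the cokernel. The invariant subspaces of this algebra form a chain, so its support is a Ferrers set. That set certifies the rank. ∎

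By Theorem 4, both bounds in Theorem 1 can be computed in randomized polynomial time, with one rank evaluation each.

## 6 Scope of Theorem 1

The sufficient condition allows 2-cycles to overlap freely.

**Corollary 2.** *Let $d\ge5$. If every node has at most $d/3$ parents and at most $d/3$ children, counting itself, then $s(G)<d$.*

Theorem 1 has two limitations.

First, the upper bound can fail for special $C$. A 2-cycle together with four isolated nodes satisfies Corollary 2, but it is not identifiable for diagonal $C$. Theorems 2 and 3 do not have this limitation.

Second, we have not settled the case $s(G)=d$ in general. We conjecture that $\nu(G,C)=\operatorname{ex}_d(E)$ for generic $C$. A proof would have to use the self-loops. To see this, let $E$ consist of the six off-diagonal pairs on three nodes. Then $\operatorname{ex}_3(E)=0$. Yet $\mathcal K_E(\Sigma)\neq0$ for all $\Sigma\succ0$, because the matrices $\Delta$ with $\Delta\Sigma$ skew-symmetric form a three-dimensional space of traceless matrices.

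## 7 Conclusion and Future Work

The staircase number limits every sufficient condition for identifiability with reciprocal interactions, and it determines to within one node which motifs an identifiable model can contain. Natural next steps are to close the one-node gap and to compute the excess in deterministic polynomial time.

## References

- Babson, E. and Novik, I. (2006). Face numbers and nongeneric initial ideals. *Electron. J. Combin.* 11(2).
- Belkale, P. (2006). Geometric proofs of Horn and saturation conjectures. *J. Algebraic Geom.* 15.
- Brakensiek, J., Dhar, M., Gao, J., Gopi, S., and Zhang, Z. (2024). Rigidity matroids and linear algebraic matroids with applications to matrix completion and tensor codes. arXiv:2405.00778.
- Connelly, R. (2005). Generic global rigidity. *Discrete Comput. Geom.* 33.
- Dettling, P., Homs, R., Améndola, C., Drton, M., and Hansen, N. R. (2023). Identifiability in continuous Lyapunov models. *SIAM J. Matrix Anal. Appl.* 44. arXiv:2209.03835.
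- Fitch, K. (2019). Learning directed graphical models from Gaussian data. arXiv:1906.08050.
- Garcez Vicente, A. L. and Salehkaleybar, S. (2026). Identifiability from stationary covariance in linear SDEs with reciprocal interactions and latent variables. arXiv:2610.31310.
- Gortler, S. J., Healy, A. D., and Thurston, D. P. (2010). Characterizing generic global rigidity. *Amer. J. Math.* 132.
- Kalai, G., Nevo, E., and Novik, I. (2016). Bipartite rigidity. *Trans. Amer. Math. Soc.* 368.
- Recke, C. O. and Hansen, N. R. (2026). Identifiability and estimation in continuous Lyapunov models. arXiv:2603.17142.
- Salehkaleybar, S. (2026). One intervention per component is enough: Towards identifiability in linear stochastic dynamics from steady state. arXiv:2609.19955.
- Schwank, R. and Drton, M. (2026). Fingerprints of feedback cycles in stationary diffusions. arXiv:2611.11288.
- Varando, G. and Hansen, N. R. (2020). Graphical continuous Lyapunov models. *UAI*. arXiv:2005.10483.
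- White, N. and Whiteley, W. (1987). The algebraic geometry of motions of bar-and-body frameworks. *SIAM J. Algebraic Discrete Methods* 8.

# Appendix

## A Proofs

In Sections A.1–A.4, $E\subseteq[n]^2$ is arbitrary and need not contain the self-loops.

### A.1 The Lower Bound and a Degeneration

**Lemma 2.** *For a Ferrers set $\Phi$, the map $\Delta\mapsto\Delta S+(\Delta S)^\top$ on $\mathbb R^\Phi$ has rank at most $\operatorname{cap}_n(\Phi)$, with equality if all minors of $S$ are nonzero. Consequently, $\dim\mathcal K_E(S)\ge\operatorname{ex}_n(E)$ for all $E$ and $S$.*

*Proof.* Write $u\cdot v=uv^\top+vu^\top$. The edge $(i,j)$ is mapped to $(S^\top e_i)\cdot e_j$. Let $u_a$ be the vector $S^\top e_i$ of the $a$-th tail, and let $v_b$ be the vector $e_j$ of the $b$-th head.

Suppose all minors of $S$ are nonzero. Then $u_1,\dots,u_a,v_1,\dots,v_{n-a}$ is a basis for every $a$. Hence there is a basis $w_1,\dots,w_n$ such that, for all $a$ and $b$,
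$$\langle w_1,\dots,w_a\rangle=\langle u_1,\dots,u_a\rangle,\qquad \langle w_n,\dots,w_{n+1-b}\rangle=\langle v_1,\dots,v_b\rangle .$$
Since $\Phi$ is closed under decreasing coordinates, the image is spanned by the products $w_a\cdot w_{n+1-b}$ with $(a,b)\in\Phi$.

The cells with $a+b\le n+1$ give linearly independent products. A cell with $a+b>n+1$ gives the same product as $(n+1-b,\,n+1-a)$, which lies in both $\Phi$ and the staircase. The rank is therefore $\operatorname{cap}_n(\Phi)$.

By continuity the rank is at most this for every $S$. Restricting the map to $\mathbb R^{E\cap\Phi}$ gives the last claim. ∎

**Lemma 3.** *For invertible $P,Q$ there is a matrix $S$ with $\dim\mathcal K_E(S)\le\dim(P\,\mathbb R^EQ^{-1}\cap\mathcal N)$. If $P=Q$, then $S$ can be chosen symmetric positive definite.*

*Proof.* Take $S=Q^{-1}\operatorname{diag}(\varepsilon,\dots,\varepsilon^n)P^{-\top}$ and put $K=P\Delta Q^{-1}$. The matrix $\Delta S$ is skew-symmetric exactly when
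$$K_{ii}=0\ \text{ for all } i,\qquad K_{ji}+\varepsilon^{\,j-i}K_{ij}=0\ \text{ for all } i<j.$$
At $\varepsilon=0$ these equations say that $K\in\mathcal N$. Their rank is at least as large for small $\varepsilon>0$. ∎

### A.2 A Perturbation Lemma

Let $\Omega$ be either the set of all pairs $(P,Q)$ of invertible matrices (the *independent case*) or the set of pairs $(P,P)$ (the *equal case*). For a matrix space $\mathcal L$, write
$$\mathcal L^\circ=\{Y:\operatorname{tr}(YL)=0\text{ for all }L\in\mathcal L\}.$$
Note that $\mathcal N^\circ=\mathcal U$. At a point of $\Omega$, put
$$\mathcal L=P\,\mathbb R^EQ^{-1},\qquad \mathcal Y=\mathcal L^\circ\cap\mathcal U=(\mathcal L+\mathcal N)^\circ .$$
Here $\mathcal L^\circ=Q(\mathbb R^E)^\circ P^{-1}$, and $(\mathbb R^E)^\circ$ consists of the matrices whose $(i,j)$ entry vanishes for all $(i,j)\in E$.

Call a point *regular* if it minimizes $\dim(\mathcal L\cap\mathcal N)$ over $\Omega$. The regular points form a nonempty Zariski-open set, over which the spaces $\mathcal Y$ form a vector bundle. We use two consequences.

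- Every $Y\in\mathcal Y$ extends analytically to nearby points.
- The total space of the bundle is irreducible. Hence finitely many rational functions of $(P,Q,Y)$, none identically zero, are simultaneously nonzero somewhere.

Call $\lambda\in\mathbb R^n$ *free* if $\sum_i\lambda_iY_{ii}=0$ for all $Y\in\mathcal Y$ at all regular points. The zero vector is free.

**Lemma 4.** *Let $\lambda$ be free. At every regular point, some $K\in\mathcal L\cap\mathcal U$ has diagonal $\lambda$. Every such $K$ extends analytically to nearby points with the same diagonal. For all $Y\in\mathcal Y$, it satisfies $KY=YK$ in the equal case and $KY=YK=0$ in the independent case.*

*Proof.* At every regular point, $\operatorname{diag}(\lambda)\in\mathcal Y^\circ=\mathcal L+\mathcal N$. So the linear system
$$P\Delta Q^{-1}\equiv\operatorname{diag}(\lambda)\pmod{\mathcal N},\qquad \Delta\in\mathbb R^E,$$
is consistent and has constant rank. Cramer's rule extends any solution analytically.

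Move the point to $((I+tX)P,\,(I+tX')Q)$, with $X=X'$ in the equal case. The extension satisfies $(I+tX)^{-1}K(t)(I+tX')\in\mathcal L$. Differentiating at $t=0$ gives
$$\dot K-XK+KX'\in\mathcal L,\qquad \dot K\in\mathcal N. \tag{2}$$
Pairing with $Y$ yields $\operatorname{tr}(XKY)=\operatorname{tr}(X'YK)$. This holds for all allowed $X,X'$, which proves both claims. ∎

### A.3 Proof of Theorem 4

We work in the independent case. For $F\subseteq[n]^2$, let $\operatorname{rk}(F)$ be the generic dimension of the image of $P\,\mathbb R^FQ^{-1}$ in $\mathbb R^{n\times n}/\mathcal N$. This is the rank function of a matroid. Steps 1–4 prove the following statement.

**Claim.** *Some Ferrers set $\Phi$ contains every circuit of $E$ and satisfies $\operatorname{rk}(E\cup\Phi)=\operatorname{rk}(E)$.*

Choose a point that is regular for all subsets of $[n]^2$, together with $Y\in\mathcal Y$. Make the choice so that each diagonal entry of $Y$, and each entry of $Q^{-1}YP$, is nonzero unless it vanishes on the whole bundle. Put $J=\{i:Y_{ii}=0\}$ and $\bar J=[n]\setminus J$. Every vector supported on $J$ is free.

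**Step 1: normalization.** Let $\Pi$ be the coordinate projection onto $J$. Lemma 4 gives $K_0\in\mathcal L\cap\mathcal U$ with the same diagonal as $\Pi$ and with $K_0Y=YK_0=0$.

For invertible $U,U'\in\mathcal U$, we may replace $(P,Q,K_0,Y)$ by
$$(UP,\ U'Q,\ UK_0U'^{-1},\ U'YU^{-1}).$$
This preserves regularity, $J$, and $Q^{-1}YP$. We make three such replacements.

1. Take $U=(K_0+Y)^{-1}$ and $U'=I$. The matrix $K_0+Y$ is invertible, commutes with $K_0$, and satisfies $K_0(K_0+Y)=K_0^2$. So the new $K_0$ is idempotent.
2. Diagonalize this upper triangular idempotent by an upper triangular conjugation. Now $K_0=\Pi$, and $Y$ is supported on $\bar J\times\bar J$ and invertible there.
3. Take $U=\P+Y$ with $\P=\Pi$, and $U'=I$.

We obtain
$$K_0=\Pi,\qquad Y=I-\Pi .$$

Let $\mathcal L_0$ consist of the elements of $\mathcal L$ supported on $J\times J$. It contains $\Pi$. It also contains $\mathcal L\cap\mathcal N$, by Lemma 4. Let $\mathcal A$ be the associative algebra generated by $\mathcal L_0$.

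**Step 2: the $\mathcal A$-invariant subspaces of $\mathbb R^J$ form a chain.** Move the point as in Lemma 4, with $X=0$ and with $X'$ supported on $J\times J$. Since $(I+tX')Y=Y$, the same $Y$ belongs to $\mathcal Y$ at the moved point. By Lemma 4, the extension $K_0(t)$ is therefore supported on $J\times J$. Equation (2) then gives $\dot K_0+X'\in\mathcal L_0$. Thus $\mathcal L_0$ surjects onto the $J\times J$ matrices modulo the strictly upper triangular ones.

In particular, $\mathcal L_0$ contains an upper triangular $J\times J$ matrix with distinct diagonal entries. In an upper triangular eigenbasis of this matrix, $\mathcal A$ contains all diagonal matrices and is therefore spanned by matrix units. The surjectivity persists in this basis, so $\mathcal A$ contains all lower triangular matrix units. Its invariant subspaces consequently form a chain.

**Step 3: an isotropic tangent space.** Let $Y(X,X')$ extend $Y$ to the points $((I+X)P,\,(I+X')Q)$. For diagonal $D,D'$ near $I$, define
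$$\widehat Y=QDQ^{-1}\,(I+X')^{-1}\,Y(X,X')\,(I+X)\,PD'P^{-1}.$$
Then $\widehat Y\in\mathcal L^\circ$, because $(\mathbb R^E)^\circ$ is closed under row and column scaling.

The matrix $Y(X,X')$ annihilates the extension of $K_0$, which has rank at least $|J|$. Hence $\operatorname{rank}\widehat Y\le|\bar J|$, and
$$\widehat Y_{JJ}=\widehat Y_{J\bar J}\,\big(\widehat Y_{\bar J\bar J}\big)^{-1}\,\widehat Y_{\bar JJ}. \tag{3}$$

Let $T$ be the image of the derivative of $(\widehat Y_{J\bar J},\widehat Y_{\bar JJ})$ at $X=X'=0$, $D=D'=I$. Along a curve with derivative $(x,y)\in T$, equation (3) gives $\widehat Y_{JJ}=t^2xy+O(t^3)$. Therefore
$$\operatorname{tr}(Lxy)=0\qquad\text{for all }L\in\mathcal L_0,\ (x,y)\in T. \tag{4}$$

Varying only $X$ and $X'$ gives
$$x=\dot Y_{J\bar J}-X'_{J\bar J},\qquad y=\dot Y_{\bar JJ}+X_{\bar JJ},$$
where $\dot Y$ is upper triangular. The entries of $(x,y)$ that lie below the main diagonal can thus be prescribed freely. There are $|J||\bar J|$ of them, so $T$ has at least half the dimension of the space of all pairs $(x,y)$.

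By (4) with $L=\Pi$, the space $T$ is isotropic for the nondegenerate bilinear form
$$\beta\big((x,y),(x',y')\big)=\operatorname{tr}(xy'+x'y).$$
It follows that $T$ equals its own $\beta$-orthogonal complement.

Polarizing (4) shows that $(Lx,yL)$ is $\beta$-orthogonal to $T$ whenever $(x,y)\in T$ and $L\in\mathcal L_0$. Hence $(Lx,yL)\in T$. By iteration, $(x,0)\in T$ implies $(Ax,0)\in T$ for all $A\in\mathcal A$. We conclude that
$$\operatorname{tr}(Axy)=0\qquad\text{whenever }A\in\mathcal A\text{ and }(x,0),(0,y)\in T. \tag{5}$$

**Step 4: the Ferrers set.** Varying the $i$-th entry of $D$ gives an element $(x_i,0)\in T$. Varying the $j$-th entry of $D'$ gives an element $(0,y_j)\in T$. Explicitly,
$$x_i=\Pi\,Qe_ie_i^\top Q^{-1}Y,\qquad y_j=Y\,Pe_je_j^\top P^{-1}\,\Pi .$$
Substituting into (5), we obtain
$$(P^{-1}AQ)_{ji}\,(Q^{-1}YP)_{ij}=0\qquad\text{for all }A\in\mathcal A. \tag{6}$$

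Define
$$\Phi=\{(i,j):(P^{-1}AQ)_{ji}\neq0\text{ for some }A\in\mathcal A\}.$$
We check the three required properties.

- The out-neighborhood of $i$ consists of those $j$ for which $e_j^\top P^{-1}$ does not vanish on the invariant subspace $\mathcal AQe_i$. These subspaces are nested by Step 2, so $\Phi$ is a Ferrers set.
- Since $\mathcal L\cap\mathcal N\subseteq\mathcal A$, every circuit of $E$ lies in $\Phi$.
- For $(i,j)\in\Phi$, equation (6) and our choice of $Y$ show that $(Q^{-1}Y'P)_{ij}=0$ for all $Y'\in\mathcal Y$. This means that $Pe_je_i^\top Q^{-1}\in\mathcal Y^\circ=\mathcal L+\mathcal N$.

The Claim follows.

**Step 5: the formulas.** Apply the Claim to the union $E_0$ of all circuits of $E$. It gives a Ferrers set $\Phi\supseteq E_0$ with $\operatorname{rk}(\Phi)=\operatorname{rk}(E_0)$.

Suitable permutation matrices $P,Q$ map the staircase onto the lower triangle, including the diagonal. So $\operatorname{rk}(\Phi)\ge\operatorname{cap}_n(\Phi)$. Generically, therefore,
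$$\dim(\mathcal L\cap\mathcal N)=|E_0|-\operatorname{rk}(E_0)\le|E\cap\Phi|-\operatorname{cap}_n(\Phi)\le\operatorname{ex}_n(E).$$
Together with Lemmas 2 and 3, this proves the first line of the theorem.

For the second line, note that transposition and complementation in $[n]^2$ preserve Ferrers sets. Transposition also preserves capacity. Counting cells gives
$$\operatorname{cap}_n(\Phi^c)=\binom{n+1}2-|\Phi|+\operatorname{cap}_{n-1}(\Phi),$$
and hence
$$\operatorname{ex}_n(E^c)=\binom n2-|E|+\operatorname{ex}_{n-1}(E).$$
The space $(\mathbb R^E)^\circ$ corresponds to the transpose of $E^c$. Applying the first line to it yields
$$\dim(\mathcal L\cap\mathcal U)=n^2-\dim(\mathcal L^\circ+\mathcal N)=|E|-\binom n2+\operatorname{ex}_n(E^c)=\operatorname{ex}_{n-1}(E).$$
∎

### A.4 Imposing Symmetry

**Lemma 5.** *For generic symmetric $\Sigma\succ0$, $\ \dim\mathcal K_E(\Sigma)\le\operatorname{ex}_{n-1}(E)$.*

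*Proof.* By Theorem 4, we can delete $\operatorname{ex}_{n-1}(E)$ elements of $E$ so that
$$P\,\mathbb R^EQ^{-1}\cap\mathcal U=0\qquad\text{for generic }(P,Q). \tag{7}$$
Restoring one element raises $\dim\mathcal K_E(\Sigma)$ by at most one. By Lemma 3, it therefore suffices to deduce from (7) that $P\,\mathbb R^EP^{-1}\cap\mathcal N=0$ for some $P$. Suppose otherwise, and work in the equal case.

Choose a regular point and $Y\in\mathcal Y$ such that two diagonal entries of $Y$ agree only if they agree on the whole bundle. Partition $[n]$ into classes according to these entries. Every vector with zero sum on each class is free.

By Lemma 4, a nonzero nilpotent matrix commutes with $Y$. Hence $Y$ has a repeated eigenvalue, and the union $J$ of the classes of size at least two is nonempty. Choose a free vector $\lambda$ that vanishes outside $J$ and has distinct nonzero entries on $J$. Let $K\in\mathcal L\cap\mathcal U$ have diagonal $\lambda$.

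The triangular matrices $K$ and $Y$ commute. On the generalized eigenspace of $Y$ belonging to a class, the eigenvalues of $K$ are the entries of $\lambda$ in that class, and these are distinct. Thus $K$ is diagonalizable of rank $|J|$. The same argument applies to its extension $K(X)$ at the nearby point $(I+X)P$.

After an upper triangular conjugation, assume $K=\operatorname{diag}(\lambda)$. Put
$$\widehat K(X)=(I+X)^{-1}K(X)(I+X)\in\mathcal L .$$
Consider the map $(X,U,U')\mapsto U\widehat K(X)U'$, with $U,U'\in\mathcal U$ near $I$. It takes values in the manifold of matrices of rank $|J|$. The tangent space of this manifold at $K$ consists of the matrices vanishing on $\bar J\times\bar J$.

Varying $U$ and $U'$ gives $\mathcal UK+K\mathcal U$, which contains all upper triangular tangent vectors. By (2), varying $X$ gives a matrix whose entries below the diagonal are $(\lambda_i-\lambda_j)X_{ij}$. These are arbitrary outside $\bar J\times\bar J$. The map is therefore a submersion at $(0,I,I)$.

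By the implicit function theorem, for all matrices $R,R'$ near $I$ we can solve
$$U\,R\,\widehat K(X)\,R'\,U'=K .$$
Then $R\widehat K(X)R'$ is a nonzero element of $R\mathcal LR'\cap\mathcal U$. So (7) fails on an open set of pairs, a contradiction. ∎

### A.5 Proofs of Theorems 1 and 2 and Corollary 1

**Theorem 1.** Part 1 is Lemma 2. For part 2, the drift matrix $M=-I/2$ has stationary covariance $C$. Hence $\nu(G,C)\le\dim\mathcal K_E(C)$, and Lemma 5 applies. ∎

**Theorem 2.** Excess cannot decrease when edges are added, so part 1 follows from Theorem 1.

For part 2, regard the edge set $E$ of $H$ as a subset of $[n]^2$. Since $\operatorname{ex}_{n-1}(E)=0$, Lemma 5 gives $\Sigma\succ0$ with $\mathcal K_E(\Sigma)=0$.

Adding the self-loops of the new nodes keeps the kernel trivial. Indeed, their coefficients in a kernel element $\Delta$ are real eigenvalues of $\Delta$. They vanish because $\Sigma^{-1/2}\Delta\Sigma^{1/2}$ is skew-symmetric.

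On the space of all matrices, the map $\Delta\mapsto\Delta\Sigma+\Sigma\Delta^\top$ is onto the symmetric matrices. We can therefore enlarge $E$ further to a set $\bar E$ for which its restriction to $\mathbb R^{\bar E}$ is bijective. For every $C\succ0$, equation (1) then has a solution $M\in\mathbb R^{\bar E}$, which is necessarily stable. Thus $\Sigma$ belongs to the model of $([n],\bar E)$ and $\mathcal K_{\bar E}(\Sigma)=0$. Lemma 1 completes the proof. ∎

**Corollary 1.** The edge set $E$ of the motif is an $r\times r$ Ferrers set. Its capacity equals $r^2$ exactly when $n\ge2r-1$, which gives the lower bound.

For $n=2r-1$, take $\Sigma\succ0$ with all minors nonzero, such as the Hilbert matrix. Lemma 2 gives $\mathcal K_E(\Sigma)=0$, and the preceding construction applies. ∎

### A.6 Proof of Theorem 3

Every matrix $S$ near $I$ has a factorization $S=LDR^\top$. Here $L$ and $R$ are block unit lower triangular, and $D$ is block diagonal, with respect to $V_1,\dots,V_m$.

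Let $\Delta$ be block lower triangular, as all elements of $\mathbb R^E$ are. Then $\Delta S$ is skew-symmetric if and only if $K=R^{-1}\Delta LD$ is. Since $K$ is block lower triangular, this means that $K=\bigoplus_kK_k$ with skew-symmetric blocks $K_k=\Delta_{kk}D_{kk}$.

We now impose $\Delta\in\mathbb R^E$. A part that induces a simple graph forces $K_k=0$. This is immediate when $D_{kk}=I$, and it persists nearby. A module imposes no condition on its own block.

The remaining conditions come from the missing forward edges $u\to w$, whose endpoints lie outside the modules. They read
$$\sum_{k}f_{wk}\,K_k\,g_{uk}=0,\qquad f_{wk}=R_{w,V_k},\quad g_{uk}=(D^{-1}L^{-1})_{V_k,u}, \tag{8}$$
where $V_k$ ranges over the modules between $u$ and $w$. Thus $\dim\mathcal K_E(S)$ is the nullity of (8).

By Theorem 4, some $S$ near $I$ has nullity $\operatorname{ex}_d(E)$. Let $f^*_{wk}$ and $g^*_{uk}$ be its vectors. It remains to realize them in the model.

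We may assume $C=2I$. For every module $V_k$, and all nodes $u$ before it and $w$ after it that lie outside the modules, set
$$N_{w,V_k}=2f^*_{wk},\qquad N_{V_k,u}=-2g^*_{uk}.$$
Set all other entries of $N$ to zero. The prescribed entries belong to distinct edges of $G$, so $N\in\mathbb R^E$.

The stable matrix $M=-I+\varepsilon N$ has covariance $\Sigma=I+\frac\varepsilon2(N+N^\top)+O(\varepsilon^2)$. Its factors are
$$L=R=I+\tfrac\varepsilon2N+O(\varepsilon^2),\qquad D=I+O(\varepsilon^2).$$
After division by $\varepsilon^2$, the system (8) for $\Sigma$ converges to the system for $f^*,g^*$. Its nullity is therefore at most $\operatorname{ex}_d(E)$ for small $\varepsilon\neq0$. Theorem 1 gives the reverse inequality. ∎

### A.7 Proof of Corollary 2

Let $\Phi$ be a Ferrers set, and call a cell *outer* if $a+b\ge d+1$. We must show that $\Phi$ contains at least as many non-edges as outer cells. We may assume that it has an outer cell.

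The cells of $\Phi$ with $a+b=d+1$ form maximal consecutive runs, of lengths $r_t$ with $\sum_t(r_t+1)\le d+1$. Every outer cell of $\Phi$ lies in the triangle spanned by one run. With $r=\max_tr_t$, the number of outer cells is thus at most
$$\sum_t\binom{r_t+1}2\le\frac{r(d+1)}2 .$$

Filling in the triangle of a longest run changes neither the runs nor $\operatorname{cap}_{d-1}(\Phi)$, and it cannot decrease $|E\cap\Phi|$. We may therefore assume that $\Phi$ contains an $a\times b$ rectangle with $a+b=d+r$. By symmetry, take $r\le a\le(d+r)/2$.

This rectangle contains at least $a(2d/3+r-a)$ non-edges. The expression is concave in $a$, so it suffices to check the two endpoints. At $a=r$ it equals $2rd/3\ge r(d+1)/2$. At $a=(d+r)/2$ it exceeds $r(d+1)/2$ by
$$\frac14\left[\Big(r-\frac d3-1\Big)^2+\frac{2d^2}9-\frac{2d}3-1\right],$$
which is positive for $d\ge5$. Hence $\operatorname{ex}_{d-1}(E)=0$. ∎
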